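\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}

\title{A short proof of the bounds for expected maxima of Gaussian processes and their discrete approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a continuous zero-mean Gaussian process on $[0,1]$ and let $H\in(0,1)$. Borovkov, Mishura, Novikov and Zhitlukhin proved that if the $L_2$-norms of the increments $X_t-X_s$ are bounded from below (from above) by $C|t-s|^H$, then $\E\max_t X_t$ is bounded from below (from above) by an explicit multiple of $C/\sqrt H$. In the second case they also bounded the error made by sampling $X$ at the points $i/n$, for $n\ge 2^{1/H}$. We give short self-contained proofs of all three bounds, with better constants than the original ones. The lower bound follows from one Gaussian integration by parts, without Sudakov's inequality or any comparison theorem. Both upper bounds follow from one inequality between the grids of mesh $1/n$ and $1/n^2$.
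\end{abstract}

\section{Introduction}

This note concerns the expected maximum of a continuous zero-mean Gaussian process $X=(X_t)_{0\le t\le1}$ and its discrete counterpart,
\[
M:=\E\max_{0\le t\le1}X_t,\qquad M_n:=\E\max_{t\in T_n}X_t,\qquad T_n:=\{i/n:\ 0\le i\le n\}.
\]
We write $\Delta_n(X):=M-M_n$ for the approximation error and $\|Y\|_2:=\sqrt{\E Y^2}$. The process will satisfy, for some $C>0$ and $H\in(0,1)$, one of the conditions
\begin{align}
\|X_t-X_s\|_2&\ge C|t-s|^H\quad\text{for all } t,s\in[0,1],\label{low}\\
\|X_t-X_s\|_2&\le C|t-s|^H\quad\text{for all } t,s\in[0,1].\label{up}
\end{align}
The basic example is the fractional Brownian motion (fBm) with Hurst parameter $H$, which satisfies both with $C=1$.

The main results of Borovkov, Mishura, Novikov and Zhitlukhin \cite[Theorems~1 and~2]{BMNZ} are as follows. Under \eqref{low},
\begin{equation}\label{old1}
M\ge \frac{C}{\sqrt{4H\pi e\ln2}}.
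\end{equation}
Under \eqref{up}, with $L<3.75$ denoting the constant in the generic chaining bound,
\begin{gather}
M\le LC\sqrt{\frac{2\pi}{H\ln^32}}\,\operatorname{erfc}\sqrt{\frac{H\ln2}{2}}<\frac{16.3\,C}{\sqrt H},\label{old2}\\
\Delta_n(X)\le\frac{2C\sqrt{\ln n}}{n^H}\Bigl(1+\frac4{n^H}+\frac{0.0074}{(\ln n)^{3/2}}\Bigr),\qquad n\ge2^{1/H}.\label{old3}
\end{gather}
These are proved in \cite{BMNZ} by three different methods. The first rests on Sudakov's inequality, the second on generic chaining, and the third on tail estimates that are integrated and then summed over a sequence of grids.

Under the same respective assumptions, we prove that
\[
M\ge\frac{C}{\sqrt{23H}},\qquad M\le\frac{3C}{2^H\sqrt H},\qquad
\Delta_n(X)\le\frac{2C\sqrt{\ln n}}{(2n)^H}\Bigl(1+\frac3{n^H}\Bigr)\quad(n\ge2^{1/H}).
\]
These bounds imply \eqref{old1}--\eqref{old3}. Our only Gaussian tools are integration by parts and the formula for the moment generating function.

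For the lower bound, take $C=1$ and consider the random probability density on $[0,1]$ proportional to $e^{\beta X_t}$. Its height is at most about $e^{\beta M}$, so two points drawn from it are typically at least about $e^{-\beta M}$ apart. Integration by parts turns this separation into an inequality $M\ge c\beta e^{-2H\beta M}$, and one takes $\beta=1/(2HM)$. The usual route through Sudakov's inequality needs a comparison theorem, a lower bound for a reference process and a mesh adapted to $H$. None of these is needed here. For the upper bounds, we exhibit a function $\varphi\ge0$ such that $M_n+\varphi(n)$ does not increase when $n\ge 2^{1/H}$ is replaced by $n^2$. This is chaining reduced to one induction step, with no tail estimates and no series to sum.

The ingredients have a history. The integration by parts identity (Proposition~\ref{ibp}) is standard in spin glass theory \cite[Lemma~1.1]{Pan}, and the same computation is one step in Chatterjee's proof \cite{Cha} of the Sudakov--Fernique inequality. Closest to our use of it is the work of Chu and Raginsky \cite{CR}, who apply it to lower bounds for Gibbs averages, but take Sudakov's inequality as an input. Lower bounds for Gaussian suprema based on estimation theory, which are similar in spirit to ours, were given by Pathak and Zhivotovskiy \cite{PZ} and Zadik \cite{Zad}. Repeated squaring of the grid size goes back to Fernique (see \cite{Fer}).

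The authors of \cite{BMNZ} later refined their upper bounds for the fBm with $H<1/2$ by applying Chatterjee's inequality to successive grids \cite{BMNZ2}. We follow that paper in comparing expected maxima on two grids directly, and in deducing the upper bound for $M$ from the one for $\Delta_n(X)$. Bisewski \cite{Bis} improved the lower bound for the fBm by a coupling with Brownian motion. For small $H$, the constants in \cite{BMNZ2,Bis} are better than ours; our aim is the simplicity of the argument.

Section~\ref{S2} treats the expected maximum and Section~\ref{S3} the discrete approximation. The two standard facts that we use are stated and proved in the Appendix.

\section{Bounds for the expected maximum}\label{S2}

Here we prove the lower bound for $M$ and derive the upper bound from Theorem~\ref{T2}, whose proof does not use this section.

\begin{theorem}\label{T1}
Let $X$ be a continuous zero-mean Gaussian process on $[0,1]$, and let $C>0$, $H\in(0,1)$.

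{\rm (i)} If \eqref{low} holds, then
\[
\E\max_{0\le t\le1}X_t\ge\frac{C}{\sqrt{23H}}.
\]

{\rm (ii)} If \eqref{up} holds, then
\[
\E\max_{0\le t\le1}X_t\le\frac{3C}{2^H\sqrt H}.
\]
\end{theorem}

\begin{remark}
Part (i) implies \eqref{old1}, since $4\pi e\ln2=23.67\ldots$ Its proof involves only finitely many values of $X$ at a time. So, as in \cite{BMNZ}, it holds without continuity if $M$ is defined as the supremum of the expected maxima over finite subsets of $[0,1]$.
\end{remark}

\begin{remark}
Part (ii) implies \eqref{old2}, including its first inequality. Indeed, for $y^2=\frac12H\ln2$, $y>0$, the bound $(y+u)^2\le2y^2+2u^2$ gives
\[
\operatorname{erfc}y=\frac2{\sqrt\pi}\int_0^\infty e^{-(y+u)^2}du\ge\frac{e^{-2y^2}}{\sqrt2}=\frac{2^{-H}}{\sqrt2}.
\]
As $\pi/\ln^32>9$, the middle term of \eqref{old2} exceeds $L$ times our bound. Moreover, any valid chaining constant has $L>1$. To see this, take the four variables consisting of $0$ and the projections of a standard normal vector in the plane on three unit vectors at angles $2\pi/3$ to each other. Their expected maximum is $\sqrt{27/(8\pi)}>1$, and the chaining bound \cite[Proposition~4]{BMNZ} says that it is at most $L$.
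\end{remark}

\begin{proof}
(i) We may take $C=1$ and $M<\infty$. The two endpoints give
\begin{equation}\label{two}
M\ge\E\max\{X_0,X_1\}=\E\max\{0,X_1-X_0\}\ge1/\sqrt{2\pi}.
\end{equation}
This proves the claim for $H\ge0.3$, because $2\pi<23\cdot0.3$.

Now fix $\beta>0$. For $n\ge1$ and $1\le i\le n$, set
\[
\xi_i:=X_{i/n},\qquad w_i:=\frac{e^{\beta\xi_i}}{\sum_{j=1}^ne^{\beta\xi_j}}.
\]
Let $p$ be the random probability density equal to $nw_i$ on $(\frac{i-1}n,\frac in]$, and let $P:=\max p$. By Proposition~\ref{ibp} and \eqref{low},
\begin{align}
M\ge\E\sum_iw_i\xi_i&\ge\frac\beta2\,\E\sum_{i,j}\Bigl|\frac{i-j}n\Bigr|^{2H}w_iw_j\notag\\
&=\frac\beta2\,\E\int_0^1\!\!\int_0^1|t-s|^{2H}p(s)p(t)\,ds\,dt+o(1)\label{a}
\end{align}
as $n\to\infty$, the last step holding because $x^{2H}$ is uniformly continuous on $[0,1]$.

The distribution function $G$ of $p$ satisfies $|t-s|\ge|G(t)-G(s)|/P$. Substituting $u=G(s)$ and $v=G(t)$, we see that the double integral in \eqref{a} is at least
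\begin{equation}\label{b}
P^{-2H}\int_0^1\!\!\int_0^1|v-u|^{2H}du\,dv=\frac{P^{-2H}}{(1+H)(1+2H)}.
\end{equation}
Next, concavity of the logarithm gives
\[
\ln P=\beta\max_i\xi_i-\ln\Bigl(\frac1n\sum_je^{\beta\xi_j}\Bigr)\le\beta\max_i\xi_i-\frac\beta n\sum_j\xi_j.
\]
Hence $\E\ln P\le\beta M$, and $\E P^{-2H}\ge e^{-2H\beta M}$ by Jensen's inequality. Combining this with \eqref{a} and \eqref{b} and letting $n\to\infty$, we get
\[
M\ge\frac{\beta e^{-2H\beta M}}{2(1+H)(1+2H)}.
\]
Since $M>0$ by \eqref{two}, we can choose $\beta=1/(2HM)$, which yields
\[
M^2\ge\frac1{4eH(1+H)(1+2H)}.
\]
This proves the claim for $H\le0.3$, because $4e\cdot1.3\cdot1.6<23$.

\medskip

(ii) Rescale $X$ so that $C=2^H$, and let $n:=\lceil6^{1/H}\rceil$. Then $n^{-H}\le1/6$, so Theorem~\ref{T2} gives $\Delta_n(X)\le\frac12\sqrt{\ln n}$. As $\|X_t-X_{1/2}\|_2\le1$, Proposition~\ref{max} gives
\[
M_n=\E\max_{t\in T_n}(X_t-X_{1/2})\le\sqrt{2\ln(n+1)}.
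\]
Finally, $n+1\le6^{1/H}+2^{1/H}\le8^{1/H}$, and therefore
\[
M=M_n+\Delta_n(X)\le\Bigl(\sqrt2+\frac12\Bigr)\sqrt{\frac{\ln8}H}<\frac3{\sqrt H}.\qedhere
\]
\end{proof}

\section{A bound for the discrete approximation}\label{S3}

The next theorem sharpens \eqref{old3} over the same range of $n$.

\begin{theorem}\label{T2}
Let $X$ be a continuous zero-mean Gaussian process on $[0,1]$ satisfying \eqref{up} with $C>0$ and $H\in(0,1)$. Then, for every integer $n\ge2^{1/H}$,
\[
\Delta_n(X)\le\frac{2C\sqrt{\ln n}}{(2n)^H}\Bigl(1+\frac3{n^H}\Bigr).
\]
\end{theorem}

\begin{proof}
Rescale $X$ so that $C=2^H$. The claim then reads $M\le M_n+\varphi(n)$, where
\[
\varphi(n):=2\sqrt{\ln n}\,(n^{-H}+3n^{-2H}).
\]
For $t\in T_{n^2}$, let $t'$ be a nearest point of $T_n$. Then $|t-t'|\le1/(2n)$, so $\|X_t-X_{t'}\|_2\le n^{-H}$. The differences $X_t-X_{t'}$ at $t=0$ and $t=1$ are both zero, which leaves at most $n^2$ distinct variables. By Proposition~\ref{max},
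\[
M_{n^2}-M_n\le\E\max_{t\in T_{n^2}}(X_t-X_{t'})\le2\sqrt{\ln n}\cdot n^{-H}.
\]
Also, since $n^{-2H}\le1/4$ and $\frac74\sqrt2<3$,
\[
\varphi(n^2)=2\sqrt{\ln n}\cdot\sqrt2\,(1+3n^{-2H})\,n^{-2H}\le2\sqrt{\ln n}\cdot3n^{-2H}.
\]
Adding the last two displays gives
\[
M_{n^2}+\varphi(n^2)\le M_n+\varphi(n).
\]
By induction, $M_N\le M_N+\varphi(N)\le M_n+\varphi(n)$ for $N=n,n^2,n^4,\ldots$ These grids are nested and their union is dense, so $M_N\uparrow M$ by continuity and monotone convergence.
\end{proof}

\begin{remark}
For fixed $H$ and $n\to\infty$, Theorem~\ref{T2} is within a factor $2+o(1)$ of the best bound valid for all processes satisfying \eqref{up}. In particular, the logarithm cannot be removed from such a bound. Given $n$, take independent standard normal $\eta_1,\ldots,\eta_n$ and set
\[
X_t:=2^{-1/2}\eta_i\operatorname{dist}(t,T_n)^H,\qquad (i-1)/n\le t\le i/n.
\]
Then \eqref{up} holds with $C=1$. For $s,t$ in the same cell this follows from $|a^H-b^H|\le|a-b|^H$, and otherwise both points are within $|t-s|$ of $T_n$. Here $M_n=0$, so the classical relation $\E\max_{i\le n}\eta_i\sim\sqrt{2\ln n}$ gives $\Delta_n(X)\sim(2n)^{-H}\sqrt{\ln n}$. This process depends on $n$ and says nothing about the rate for the fBm.
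\end{remark}

\section{Appendix: Two facts about Gaussian vectors}

Both statements below are well known. In each, $\xi=(\xi_1,\ldots,\xi_N)$ is a zero-mean Gaussian vector with an arbitrary covariance matrix $(R_{ij})$.

\begin{proposition}[Gibbs average identity, see {\cite[Lemma~2]{CR}}]\label{ibp}
Let $\beta>0$ and $w_i:=e^{\beta\xi_i}/\sum_je^{\beta\xi_j}$. Then
\[
\E\sum_iw_i\xi_i=\frac\beta2\,\E\sum_{i,j}\|\xi_i-\xi_j\|_2^2\,w_iw_j.
\]
\end{proposition}

\begin{proof}
If $f$ is smooth and bounded with bounded gradient, then $\E\,\xi_if(\xi)=\sum_jR_{ij}\E\,\partial_jf(\xi)$: write $\xi$ as a linear image of a standard normal vector and integrate by parts in each coordinate. Since $\partial_jw_i=\beta w_i(\delta_{ij}-w_j)$ and $\sum_jw_j=1$, we obtain
\[
\E\sum_iw_i\xi_i=\beta\,\E\sum_{i,j}(R_{ii}-R_{ij})w_iw_j
=\frac\beta2\,\E\sum_{i,j}(R_{ii}+R_{jj}-2R_{ij})w_iw_j.\qedhere
\]
\end{proof}

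\begin{proposition}[Maximal inequality]\label{max}
If $N\ge2$, $\sigma>0$ and $\|\xi_i\|_2\le\sigma$ for all $i$, then $\E\max_i\xi_i\le\sigma\sqrt{2\ln N}$.
\end{proposition}

\begin{proof}
For $\lambda>0$, Jensen's inequality gives
\[
\lambda\,\E\max_i\xi_i\le\ln\sum_i\E e^{\lambda\xi_i}\le\ln N+\lambda^2\sigma^2/2.
\]
Take $\lambda=\sqrt{2\ln N}/\sigma$.
\end{proof}

\end{document}
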